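# The Price of Non-stationary Rewards, Constraints, and Transitions in Constrained Markov Decision Processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** When the constraints of a *constrained Markov decision process* (CMDP) are adversarial, no learner can compete with the best policy that is feasible on average. Known regret bounds for CMDPs avoid this obstacle by adding up all deviations from a stationary model, a sum that is linear in the number of episodes $T$ even for periodic costs. We let rewards, constraints, and transitions all change, and determine what each kind of change costs under *bandit* feedback. Changing rewards are free. Changing constraints cost the *burstiness* $D$ of the comparator, which is its largest violation over an interval of episodes. Changing transitions cost their total corruption $C_P$. We attain $\tilde{\mathcal O}(\sqrt T+D+C_P)$ regret and violation with high probability. If bounds on $D$ and $C_P$ are known, Slater's condition is not needed. If they are unknown, a Slater margin suffices. Lower bounds show that both additive terms are necessary, that our coefficient of $D$ is optimal up to logarithms, and that adaptation is impossible without a margin.

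## 1 Introduction

Constrained Markov decision processes (Altman, 1999) model agents that must respect budgets or safety requirements while collecting reward. Their environments are rarely stationary. A bidding agent faces daily cycles in traffic and prices, and a vehicle sometimes meets conditions that alter its dynamics.

We consider *online learning* in *episodic* CMDPs, where the learner is judged by its *regret* and its *constraint violation*. Mannor et al. (2009) proved that these cannot both be sublinear when the constraints are adversarial and the comparator only has to be feasible on average. Stradi et al. (2024) gave a positive counterpart. With fixed transitions, both quantities are $\tilde{\mathcal O}(\sqrt T+C)$, where $C$ sums the distances of the mean rewards and costs from fixed vectors.

This leaves open which kinds of non-stationarity are really expensive. The value $C$ can be linear in $T$ because rewards are adversarial, because costs are periodic, or because the cost of one useless action keeps changing. Changes in the dynamics are not covered at all.

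### 1.1 Original contributions

We answer this question for CMDPs in which rewards, costs, and transitions all vary. The burstiness $D(\pi)$ of a policy $\pi$ is its largest cumulative violation over an interval. It ignores the rewards and all other policies, and it lets fluctuations cancel. In the setting of Stradi et al. (2024), the optimal policy has $D\le C$, and one can have $D=\mathcal O(1)$ while $C=\Theta(T)$.

Omitting polynomial factors in the size of the CMDP, the results are as follows. The number of constraints enters only logarithmically.

- **Known bounds** (Theorem 2). Without Slater's condition, the regret is $\tilde{\mathcal O}(\sqrt T+C_P)$ and the violation on *every interval* is $\tilde{\mathcal O}(\sqrt T+D+C_P)$.
- **Unknown bounds** (Theorem 3). Given only a margin $\rho$, the regret is $\tilde{\mathcal O}((\sqrt T+D(\pi)+C_P)/\rho)$ against *all* policies $\pi$ at once. The total violation is $\tilde{\mathcal O}(\sqrt T+D_\rho+C_P)$, where $D_\rho$ is the least burstiness of a policy for the constraints tightened by $\rho$.
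- **Lower bounds** (Section 6). The coefficient of $D$ and the factor $1/\rho$ multiplying it are optimal. Fluctuations of the transitions, unlike those of the costs, cannot be allowed to cancel.

The main difficulty is that the usual tools for corruption destroy cancellations. Unknown corruption is normally handled by splitting the episodes among several learners, but a policy with small burstiness can be very infeasible on a subset of the episodes. Corrupted transitions also bias the cost estimates, and the known remedy repairs prefix sums but not interval sums.

We use three devices. A switching-cost recursion absorbs both bursts and bias. A single maximization selects policies, Lagrange multipliers, and guesses of $(D,C_P)$ together. Finally, each guess pays *entry fees* that cover its own excess optimism, which replaces corralling.

### 1.2 Related works

For fully adversarial constraints in CMDPs, Germano et al. (2023) obtain a fraction of the optimal reward. Stradi et al. (2026) remove the reward corruption from $C$ in multi-armed bandits. Under bandit feedback on the constraints, their regret is $\tilde{\mathcal O}(\sqrt T+C\sqrt T)$. Both Stradi et al. (2024) and Stradi et al. (2026) control *positive* violation, which cannot be bounded in terms of $D$ (Remark 2).

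Burstiness comes from network calculus (Cruz, 1991), and Sinha and Vaze (2024) use it for problems without rewards. Liakopoulos et al. (2019) study comparators that are feasible on every window of length $W$. For one budget and bandit feedback, Braverman et al. (2025) obtain $\tilde{\mathcal O}(\sqrt{WT})$ regret against such comparators.

The closest work is that of Braverman et al. (2026). Under *full information*, they obtain $\mathcal O((\sqrt T+D)\sqrt{\log F})$ regret against $F$ experts whose cumulative spending stays within $D$ of a schedule. The additive dependence on $D$ is thus due to them, and our Lemma 1 is a many-constraint, multi-scale relative of their result. Our theorems concern bandit feedback with unknown and changing transitions.

Without constraints, $\tilde{\mathcal O}(\sqrt T+C)$ regret under unknown corruption is due to Wei et al. (2022). Jin et al. (2023) allow adversarial rewards and obtain $\tilde{\mathcal O}(\sqrt T+C_P)$ regret in expectation. Theorem 1 gives this rate with high probability as a special case.

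We borrow several tools:

- upper occupancy bounds (Jin et al., 2020) and implicit exploration (Neu, 2015);
- amortized bonuses and the grouping of data by sampling probability (Jin et al., 2023);
- multi-scale entropy (Bubeck et al., 2017) and work functions (Borodin et al., 1992);
- exponentially growing penalties (Sinha and Vaze, 2024) and a final recovery phase (Castiglioni et al., 2022).

## 2 Preliminaries

### 2.1 Constrained Markov decision processes

The finite state space $X$ has layers $X_0=\{x_0\},X_1,\dots,X_L=\{x_L\}$, and transitions lead from each layer to the next. The finite action set is $A$. There are $m\ge1$ constraints with known thresholds $\alpha\in[0,L]^m$.

Before the interaction, an adversary fixes a transition function $P_t$ and a distribution for each episode $t\in[T]$. The reward vector $r_t$ and the cost vectors $g_{t,1},\dots,g_{t,m}$, all with entries in $[0,1]$, are drawn from that distribution independently of everything else.

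In episode $t$, the learner plays a randomized Markov policy $\pi_t$. It observes only its trajectory and the rewards and costs along it. We write $\tilde r_t$ and $\tilde g_{t,i}$ for their sums over the trajectory.

The *transition corruption* is
$$C_P:=\min_P\sum_{t\in[T]}\varepsilon_t,\qquad \varepsilon_t:=\min\Big\{1,\ \sum_{\ell<L}\ \max_{x\in X_\ell,\,a\in A}\tfrac12\|P_t(\cdot|x,a)-P(\cdot|x,a)\|_1\Big\}.$$
From now on, $P$ is a minimizer. The learner does not know it.

### 2.2 Occupancy measures

Let $d\le|X||A|$ be the number of non-terminal state-action pairs. The occupancy measure $q^{P',\pi}\in[0,1]^d$ lists the probabilities of visiting these pairs under transition function $P'$ and policy $\pi$. Its entries sum to $L$. We write $q(x):=\sum_aq(x,a)$ and $q_t^\pi:=q^{P_t,\pi}$.

Trajectories under $P_t$ and $P$ can be coupled so that they differ with probability at most $\varepsilon_t$. Hence, for all $v\in[0,1]^d$,
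$$|q_t^\pi(x)-q^{P,\pi}(x)|\le\varepsilon_t,\qquad |v^\top(q^\pi_t-q^{P,\pi})|\le L\varepsilon_t. \tag{1}$$

Let $\mathcal P$ consist of the transition functions obeying given entrywise upper bounds. Then $\Delta(\mathcal P):=\{q^{P',\pi}:P'\in\mathcal P,\ \pi\text{ a policy}\}$ is a possibly empty polytope, since these bounds are linear in the occupancies of triples $(x,a,x')$ (Jin et al., 2020).

### 2.3 Performance metrics

The regret against a policy $\pi$ and the violation on an interval $I\subseteq[T]$ are
$$R_T(\pi):=\sum_{t\in[T]}\mathbb E[r_t]^\top(q_t^\pi-q_t^{\pi_t}),\qquad V_I:=\max_{i\in[m]}\sum_{t\in I}\big(\mathbb E[g_{t,i}]^\top q_t^{\pi_t}-\alpha_i\big).$$
We write $V_T:=V_{[T]}$.

**Definition 1 (Burstiness).** The burstiness of $\pi$ for thresholds $\alpha$ is
$$D_\alpha(\pi):=\max_{i\in[m]}\ \max_{I}\ \sum_{t\in I}\big(\mathbb E[g_{t,i}]^\top q_t^{\pi}-\alpha_i\big),$$
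where $I$ ranges over all intervals, including the empty one. For the true thresholds, we write $D(\pi):=D_\alpha(\pi)$ and $D_\rho:=\min_\pi D_{\alpha-\rho\mathbf 1}(\pi)$.

**Remark 1 (Relation with corruption and windows).** Suppose $C_P=0$. The cost corruption of Stradi et al. (2024) is $C_G:=\min_{g}\sum_t\max_i\|\mathbb E[g_{t,i}]-g_i\|_1$. The per-episode violation of a constraint by a fixed policy has the form $e^\circ+e_t$, with $\sum_t|e_t|\le C_G$. If the policy is feasible on average, then
$$\sum_{t\in I}(e^\circ+e_t)\le\sum_{t\in[T]}\big(\mathbb I[t\in I]-|I|/T\big)e_t\le C_G.$$
So $D(\pi)\le C_G$. In the same way, $D_\rho\le C_G$ if some policy is feasible on average with margin $\rho$.

A policy that is feasible on every window of length $W$ has $D(\pi)\le LW$, whatever $C_G$ is. This covers every policy that is feasible on average when the mean costs have a period $W$ dividing $T$.

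**Remark 2 (Positive violation).** Suppose every policy alternately exceeds and undershoots its threshold by $1/2$. Then $D=1/2$, yet the positive parts of the violations sum to about $T/4$ for every learner. We therefore measure violation on intervals.

Our bounds involve the quantity
$$B:=L|X|\sqrt{|A|T}+(|X||A|)^{3/4}\sqrt{LT}+L|X|^3|A|.$$
The first term is the leading term of Stradi et al. (2024) for known $C$. It dominates the second whenever $|A|\le L^2|X|$. We assume $T\ge\max\{L,2\}$, since otherwise $B\ge LT$.

## 3 Trading regret for violation: One leader for policies, multipliers, and guesses

This section builds the procedure behind both of our algorithms. It bounds a weighted sum of regret and violation without knowing $D$ or $C_P$.

### 3.1 `Joint-FTRL`: a regularized leader for vector losses

The procedure has a set $\mathcal C$ of $n\ge2$ *coordinates* and a set of $J$ *guesses*. Guess $j$ has a switching cost $D_j>0$, a learning rate $\eta_j>0$, and compact convex domains $[0,2]^d\supseteq\Theta_{0,j}\supseteq\Theta_{1,j}\supseteq\cdots$. Each domain is empty or has positive volume.

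Guess $j$ is *active* in episode $t$ if $\Theta_{t-1,j}\ne\emptyset$. Sums over guesses within an episode run over the active ones. After episode $t$, each active guess receives $\Theta_{t,j}$ and an affine loss $f_{t,j}:\mathbb R^d\to\mathbb R^{\mathcal C}$.

Losses are accumulated, starting from $Z_{0,j}=0$, by
$$Z_{t,j,c}(\theta):=\max_{c'\in\mathcal C}\big\{Z_{t-1,j,c'}(\theta)+f_{t,j,c'}(\theta)-D_j\,\mathbb I[c'\neq c]\big\}. \tag{2}$$
Thus $Z_{t,j,c}(\theta)$ is the largest total loss of $\theta$ along a path of coordinates ending in $c$, when each switch costs $D_j$. It is convex in $\theta$, and any two coordinates of $Z_{t,j}(\theta)$ differ by at most $D_j$.

Set $\kappa:=\ln(n+1)$, $\beta_j:=2\eta_jD_j^2+1/\eta_j$, and $\nu_j:=1/(25\kappa^2\beta_j)$. For distributions $\lambda$ on coordinates and $p$ on guesses, define
$$\psi(\lambda):=\sum_c\big(\lambda_c+\tfrac1n\big)\ln(1+n\lambda_c),\qquad \Psi(p):=\sum_{j=1}^J\frac1{\nu_j}\Big(p_j\ln\frac{p_j}{\nu_j}-p_j+\nu_j\Big).$$
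With $\mu$ the uniform distribution on $[0,2]^d$, let
$$\Phi_{t,j}(\lambda):=\frac1{\eta_j}\ln\int_{\Theta_{t,j}}e^{-\eta_j\lambda^\top Z_{t,j}(\theta)}\mu(d\theta)-\beta_j\psi(\lambda),$$
$$F_t(p,\lambda):=\lambda^\top Y_t+\sum_jp_j\Phi_{t,j}(\lambda)-\Psi(p).$$
Here $p$ is supported on guesses with $\Theta_{t,j}\neq\emptyset$, and $Y_t$ is the cumulative loss of the procedure, with $Y_0=0$.

In episode $t$, `Joint-FTRL` takes a maximizer $(p_t,\lambda_t)$ of $F_{t-1}$. For each active $j$, it outputs the mean $\theta_{t,j}$ of the density on $\Theta_{t-1,j}$ proportional to $\exp(-\eta_j\lambda_t^\top Z_{t-1,j})$. It then sets
$$Y_t:=Y_{t-1}+\sum_jp_{t,j}f_{t,j}(\theta_{t,j}).$$

**Lemma 1.** *Suppose that, for every $t$ and active $j$, there are affine functions $h^-_{t,j},h_{t,j}$ such that, on $[0,2]^d$,*
$$0\le h^-_{t,j}\le h_{t,j},\qquad -h^-_{t,j}\le f_{t,j,c}\le h_{t,j}\ \text{ for all }c,$$
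*and $\eta_jh^-_{t,j}(\theta_{t,j})\le1/8$. Then, for all $t,j,c$ and every $U\subseteq\Theta_{t,j}$ with $\mu(U)>0$,*
$$Y_{t,c}\le\sup_{\theta\in U}Z_{t,j,c}(\theta)+\frac{\ln(1/\mu(U))}{\eta_j}+2\kappa\beta_j+\frac{\ln(1/\nu_j)}{\nu_j}+J+8\sum_{\tau\le t}\sum_{j'}\eta_{j'}p_{\tau,j'}h_{\tau,j'}(\theta_{\tau,j'})^2.$$

The standard primal-dual analysis pays $D$ times the total movement of the multiplier, which leads to $\sqrt{DT}$. Here the whole past is re-priced at the current multiplier, so movement is free. We only pay once for the curvature $\beta_j$ that dominates the interaction between $\lambda$ and $\theta$.

### 3.2 `NS-JPS`: non-stationary joint policy search

`NS-JPS` takes weights $w_r,w_g\in[0,1]$, thresholds $\alpha\in[-L,L]^m$, and $\delta\in(0,1)$. It sets
$$\iota:=10\ln\frac{2mT|X||A|}\delta,\qquad K:=\lceil\log_2T\rceil,\qquad \gamma:=\frac{\sqrt{L/T}}{d^{1/4}},\qquad \xi:=\frac\gamma{dT}.$$

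The coordinates are $0$ and all pairs $(i,s)\in[m]\times[T]$. Coordinate $(i,s)$ tracks constraint $i$ from episode $s$ onward.

There is one guess $j$ for each pair of powers of two $D'_j\in[1,4LT]$ and $C_j\in[1,2T]$. Its parameters are
$$D_j:=D'_j+\frac{L\iota}\gamma,\qquad \eta_j:=\frac{\sqrt d}{L\sqrt T+D_j+2000|X|\sqrt d},\qquad T_j:=\Big\lceil\frac{48\,\iota|X|^3|A|C_j}L\Big\rceil.$$

Guess $j$ keeps a confidence set $\mathcal P_{t,j}$, which initially contains all transition functions. Its domain is $\Theta_{t,j}:=\Delta(\mathcal P_{t,j})+[0,\xi]^d$. For each *level* $k\in\{0,\dots,K\}$, it also keeps visit counts $N_{j,k}(x,a)$ and transition counts $M_{j,k}(x,a,x')$, initially zero.

**Algorithm 1 (`NS-JPS`, episode $t$).** If no guess is active, play arbitrarily. Otherwise:

1. Obtain $p_t$ and the points $\theta_{t,j}$ from `Joint-FTRL`.
2. For each active $j$, choose a policy $\pi_{t,j}$ and $P'\in\mathcal P_{t-1,j}$ such that $\hat q_{t,j}:=q^{P',\pi_{t,j}}$ satisfies $\theta_{t,j}-\hat q_{t,j}\in[0,\xi]^d$. Set
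$$u_{t,j}(x):=\max_{P''\in\mathcal P_{t-1,j}}q^{P'',\pi_{t,j}}(x),\qquad u_{t,j}(x,a):=u_{t,j}(x)\,\pi_{t,j}(a|x).$$
3. *(Bonus.)* Let $z_{t,j}(x)$ be the least integer power of two that is at least $1/(u_{t,j}(x)+\gamma)$. Set $b_{t,j}(x,a):=4z_{t,j}(x)$ if this is one of the first $C_j$ episodes in which $z_{\cdot,j}(x)$ takes its current value. Otherwise set $b_{t,j}(x,a):=0$.
4. *(Entry fee.)* The level of guess $j$ is $k_{t,j}:=\min\{K,\lfloor\log_2(1/p_{t,j})\rfloor\}$. Set $\phi_{t,j}:=2L$ if this is one of the first $T_j$ episodes that $j$ spends at this level. Otherwise set $\phi_{t,j}:=0$.
5. Draw $j_t\sim p_t$ and play $\pi_t:=\pi_{t,j_t}$. For each active $j$, set
$$y_{t,j}(x,a):=\frac{\mathbb I[j_t=j\text{ and }(x,a)\text{ is visited}]}{p_{t,j}u_{t,j}(x,a)+\gamma}.$$
6. With $\odot$ the entrywise product, give each active $j$ the losses
$$f_{t,j,0}(\theta):=w_r\big(y_{t,j}\odot(\mathbf 1-r_t)\big)^\top\theta-b_{t,j}^\top(\theta-2\theta_{t,j})+\phi_{t,j},$$
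$$f_{t,j,(i,s)}(\theta):=f_{t,j,0}(\theta)+w_g\,\mathbb I[t\ge s]\big((y_{t,j}\odot g_{t,i})^\top\theta-\alpha_i\big).$$
7. Add the trajectory to the counts of guess $j_t$ at level $k_{t,j_t}$. For every $j$, let $\mathcal P_{t,j}$ contain those $P'\in\mathcal P_{t-1,j}$ such that, for all $k,x,a,x'$,
$$N_{j,k}(x,a)\,P'(x'|x,a)\le\Big(\sqrt{M_{j,k}(x,a,x')}+4\sqrt\iota\Big)^2+2^{1-k}C_j+32\iota. \tag{3}$$

A guess played with probability about $2^{-k}$ sees about a $2^{-k}$ fraction of the corruption. Its enlarged confidence set then costs the learner an amount proportional to $2^{-k}C_j$, which the fees at that level refund. Guesses that are too large are therefore harmless, while the correct guess pays total fees proportional to $C_P$.

### 3.3 Theoretical guarantees of `NS-JPS`

**Theorem 1.** *There is an absolute constant $c_0\ge1$ such that the following holds with probability at least $1-\delta$. For all $t\le T$, all policies $\pi$, all $i\in[m]$, and all $s\in[t+1]$,*
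$$w_r\sum_{\tau=1}^t\big(\mathbb E[r_\tau]^\top q_\tau^\pi-\tilde r_\tau\big)+w_g\sum_{\tau=s}^t(\tilde g_{\tau,i}-\alpha_i)\le c_0\iota^5\Big(B+|X|^3|A|C_P+w_g\sqrt{|X||A|}\,D_\alpha(\pi)\Big).$$

The proof is in Appendix C. By conditioning on the past, the theorem also applies to a fresh run started at a stopping time, since dropping initial episodes increases neither $C_P$ nor $D_\alpha(\pi)$.

## 4 Learning when $D$ and $C_P$ are known: No margin is needed

Given bounds $\bar D$ and $\bar C$, let
$$H_0:=c_0\iota^5\big(B+|X|^3|A|\bar C\big),\qquad H:=H_0+c_0\iota^5\sqrt{|X||A|}\,\bar D,$$
where $\iota$ is computed for confidence $\delta/(2T)$.

**Algorithm 2.** In phase $k=0,1,\dots$, let $\Lambda_k:=2^kH_0/H$. Run a fresh copy of `NS-JPS` with $(w_r,w_g)=(1,\Lambda_k)/\max\{1,\Lambda_k\}$ and confidence $\delta/(2T)$. End the phase after the first episode $t$ such that $\sum_{\tau=s}^t(\tilde g_{\tau,i}-\alpha_i)\ge6H$ for some $i$ and some $s$ in the phase.

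**Theorem 2.** *Suppose that $C_P\le\bar C$ and that some policy has burstiness at most $\bar D$. With probability at least $1-\delta$, Algorithm 2 attains, for every $\pi$ with $D(\pi)\le\bar D$,*
$$R_T(\pi)\le\tilde{\mathcal O}\big(B+|X|^3|A|\bar C\big),\qquad \max_IV_I\le\tilde{\mathcal O}\big(B+|X|^3|A|\bar C+\sqrt{|X||A|}\,\bar D\big).$$

By Theorem 1, a phase can end only if its regret is very negative. This surplus pays for the next phase. It doubles each time and cannot exceed $LT$, so there are few phases.

## 5 Learning when $D$ and $C_P$ are *not* known: Competing with every policy

The learner is now given only a number $\rho\in(0,L]$. The unknown-corruption algorithm of Stradi et al. (2024) takes the same input.

**Algorithm 3.** Run `NS-JPS` with $(w_r,w_g)=(\rho/L,1)$. Stop after the first episode $t$ such that $\max_i\sum_{\tau\le t}(\tilde g_{\tau,i}-\alpha_i)\ge\rho(T-t)$. In the remaining episodes, run a fresh copy with $(w_r,w_g)=(0,1)$ and thresholds $\alpha-\rho\mathbf 1$. Both runs use confidence $\delta/4$.

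**Theorem 3.** *With probability at least $1-\delta$, Algorithm 3 attains, simultaneously for every policy $\pi$,*
$$R_T(\pi)\le\frac L\rho\,\tilde{\mathcal O}\big(B+|X|^3|A|C_P+\sqrt{|X||A|}\,D(\pi)\big),$$
$$V_T\le\tilde{\mathcal O}\big(B+|X|^3|A|C_P+\sqrt{|X||A|}\,D_\rho\big).$$

Together with Remark 1, this gives the following result for the benchmark of Mannor et al. (2009).

**Corollary 1.** *Let transitions be fixed, let rewards be arbitrary, and let some policy be feasible on average with margin $\rho$. Let $\pi^*$ be the best policy that is feasible on average. With probability at least $1-\delta$, both $\frac\rho LR_T(\pi^*)$ and $V_T$ are at most $\tilde{\mathcal O}(B+\sqrt{|X||A|}\,C_G)$. If the mean costs have an unknown period $W$ dividing $T$, then $C_G$ can be replaced by $LW$.*

Periods up to $\sqrt T$ thus leave the rate in $T$ unchanged, although $C_G$ may be linear.

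**Remark 3 (What is not claimed).** We do not claim that $B$ or the coefficient of $C_P$ is optimal in $|X|$ and $|A|$. For unconstrained MDPs with fixed transitions, Li and Tsuchiya (2026) and Zhang (2026) obtain a smaller $\sqrt T$ term. We also analyze exact maximization and integration in `Joint-FTRL` and give no running-time bound.

## 6 Lower bounds: Each price must be paid

The coefficient $\sqrt{|X||A|}$ of the burstiness is optimal. The proof uses random-walk prices, an idea of Braverman et al. (2025).

**Theorem 4.** *Let $|X|,|A|\ge3$ and $N:=(|X|-2)\lfloor(|A|-1)/2\rfloor$. Let $D\ge1$ be an integer and $T\ge2N^2D$. For every learner, even with full feedback and known fixed transitions, there is a CMDP with $L=2$, $m=1$, and $D_{1/2}=0$ with the following property. Some policy $\pi$ is feasible on average, has $D(\pi)\le D$, and satisfies*
$$\mathbb E[R_T(\pi)]+\mathbb E[\max\{V_T,0\}]\ge D\sqrt N/16.$$

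Next, a variant of the example of Mannor et al. (2009) shows that keeping the violation well below $D$ costs a factor $1/\rho$.

**Theorem 5.** *Let $T$ be even, $0<D\le T/4$, and $\rho\in[0,1/2]$. There are two instances with $L=m=1$ and $D_\rho=0$, the first of which has stationary costs, with the following property. If a learner has $\mathbb E[V_T]\le D/4$ on the first instance, then on one of the two*
$$\mathbb E[R_T(\pi)]\ge\frac D{8(\rho+2D/T)}$$
*for some $\pi$ that is feasible on average and has $D(\pi)\le D$.*

For $\rho=0$ the regret is linear. So Theorem 2 needs the bound $\bar D$, and Theorem 3 needs a margin.

Finally, transitions do not benefit from cancellations. This construction is due to Tian et al. (2021), and we include it for completeness.

**Proposition 1.** *For every integer $C\in[T]$, there is a random unconstrained instance with $|A|=2$, $|X|=\mathcal O(\log 2C)$, and $C_P\le C$ on which every learner has expected regret at least $C/2$. Given the comparator, the transition functions $P_t$ are independent and have a common mean.*

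# Appendix

Appendix A analyzes `Joint-FTRL`. Appendix B defines the high-probability event and studies the confidence sets. Appendix C proves Theorem 1, Appendix D proves Theorems 2 and 3, and Appendix E proves the lower bounds.

## A Omitted proofs for `Joint-FTRL`

We use one classical fact (Prékopa, 1973; Barlow et al., 1963). Let $\theta$ have a log-concave density, and let $h$ be affine and nonnegative on its support. Then $\mathbb E[h^k]\le k!\,(\mathbb Eh)^k$ for all integers $k\ge1$. In particular,
$$\mathbb E[h^4]\le24(\mathbb Eh)^4,\qquad \mathbb E[e^{h}]\le\frac1{1-\mathbb Eh}\quad\text{if }\mathbb Eh<1. \tag{4}$$

**Proof of Lemma 1.** On the simplex, $0\le\psi\le2\kappa$, and the partial derivatives of $\psi$ lie in $[1,1+\kappa]$. Its Hessian is diagonal with entries $1/(\lambda_c+1/n)$. By Cauchy–Schwarz, $\psi$ is therefore $\frac12$-strongly convex for $\|\cdot\|_1$. We also have $\kappa\ge1$, $\beta_j\ge D_j$, and $\nu_j\le\eta_j/25$.

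Fix an episode $t$ and a point $(p,\lambda)$ in the domain of $F_t$. Let $\Delta:=\lambda-\lambda_t$. The entries of $\Delta$ sum to zero. So $|\Delta^\top v|\le\frac R2\|\Delta\|_1$ whenever the entries of $v$ differ by at most $R$.

*Step 1: one guess.* Fix an active $j$ and drop its index. Let $\mathbb E$ refer to the density proportional to $e^{-\eta\lambda_t^\top Z_{t-1}}$ on $\Theta_{t-1}$. This density is log-concave because $Z_{t-1}$ is convex. Put
$$\bar h:=h_t(\theta_t),\qquad \bar h^-:=h_t^-(\theta_t),\qquad \chi:=\frac1{2\eta}\ln\mathbb Ee^{-2\eta\lambda^\top f_t}.$$

Jensen's inequality and (4) give $-\bar h\le\chi\le2\bar h^-$. Next, apply $e^{-v}\le1-v+\frac12v^2e^{\max\{-v,0\}}$ with $v=2\eta\lambda^\top f_t$. Cauchy–Schwarz and (4) give
$$\chi\le-\lambda^\top f_t(\theta_t)+\eta\sqrt{\mathbb E[h_t^4]\,\mathbb E[e^{4\eta h^-_t}]}\le-\lambda^\top f_t(\theta_t)+7\eta\bar h^2. \tag{5}$$

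We have $Z_t\ge Z_{t-1}+f_t$ coordinatewise and $\Theta_t\subseteq\Theta_{t-1}$. Another use of Cauchy–Schwarz yields
$$\Phi_t(\lambda)-\Phi_{t-1}(\lambda_t)\le\chi+\frac1{2\eta}\ln\mathbb Ee^{-2\eta\Delta^\top Z_{t-1}}-\beta\big(\psi(\lambda)-\psi(\lambda_t)\big).$$

Since $|\Delta^\top Z_{t-1}|\le\frac D2\|\Delta\|_1$, Hoeffding's lemma bounds the middle term by $-\Delta^\top\mathbb EZ_{t-1}+\frac14\eta D^2\|\Delta\|_1^2$. Write
$$\nabla:=\nabla\Phi_{t-1}(\lambda_t)=-\mathbb EZ_{t-1}-\beta\nabla\psi(\lambda_t).$$
Strong convexity of $\psi$ and $\beta\ge2\eta D^2$ now give
$$\Phi_t(\lambda)-\Phi_{t-1}(\lambda_t)\le\zeta:=\chi+\Delta^\top\nabla-\tfrac\beta8\|\Delta\|_1^2.$$

The entries of $\nabla$ differ by at most $D+\kappa\beta\le2\kappa\beta$, so $|\Delta^\top\nabla|\le\kappa\beta\|\Delta\|_1$. Using $\|\Delta\|_1\le2$, we get $|\zeta-\chi|\le\frac54\kappa\beta\|\Delta\|_1$. It follows that $\nu\zeta\le2\nu\bar h^-+2\nu\kappa\beta\le1$ and
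$$\nu\zeta^2\le2\nu\chi^2+\tfrac{25}8\nu\kappa^2\beta^2\|\Delta\|_1^2\le\eta\bar h^2+\tfrac\beta8\|\Delta\|_1^2.$$
Combining this with (5) and with $e^v-1\le v+v^2$ for $v\le1$, we obtain
$$\frac{e^{\nu\zeta}-1}\nu\le-\lambda^\top f_t(\theta_t)+\Delta^\top\nabla+8\eta\bar h^2. \tag{6}$$

*Step 2: all guesses.* The maximizer $p_t$ is positive on the active guesses, and $\Phi_{t-1,j}(\lambda_t)-\partial_j\Psi(p_t)$ is the same for all of them. Hence
$$F_t(p,\lambda)-F_{t-1}(p_t,\lambda_t)\le\lambda^\top Y_t-\lambda_t^\top Y_{t-1}+\sum_j\Big[p_j\zeta_j-\frac1{\nu_j}\Big(p_j\ln\frac{p_j}{p_{t,j}}-p_j+p_{t,j}\Big)\Big].$$
The maximum of the $j$-th bracket over $p_j\ge0$ is $p_{t,j}(e^{\nu_j\zeta_j}-1)/\nu_j$. By (6) and the definition of $Y_t$, the right side is at most
$$\Delta^\top\Big(Y_{t-1}+\sum_jp_{t,j}\nabla_j\Big)+8\sum_j\eta_jp_{t,j}\bar h_j^2.$$
The first term is nonpositive because $\lambda_t$ maximizes $F_{t-1}(p_t,\cdot)$.

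*Step 3: telescoping.* Since $F_0\le0$, the maximum of $F_t$ is at most the last term in the lemma. Evaluate $F_t$ at the point masses on $j$ and $c$, and restrict the integral to $U$. At this point $\psi\le2\kappa$ and $\Psi\le\nu_j^{-1}\ln(1/\nu_j)+J$. Rearranging gives the claim. ∎

## B Events and confidence sets

### B.1 Concentration

**Lemma 2.** *Consider an adapted sequence in $[0,1]$ of length at most $T$. Let $M$ be a partial sum and $\bar M$ the corresponding sum of conditional means. Except with probability $2(K+1)e^{-\iota}$, all partial sums satisfy $|M-\bar M|\le3\sqrt{\iota\bar M}+2\iota$, and consequently*
$$|\sqrt M-\sqrt{\bar M}|\le4\sqrt\iota,\qquad M\le2\bar M+32\iota,\qquad \bar M\le2M+32\iota.$$

*Proof.* For $\sigma\in(0,1]$, both processes $\exp(\pm\sigma(M-\bar M)-\sigma^2\bar M)$ are supermartingales. Ville's inequality and a union bound give $|M-\bar M|\le\sigma\bar M+\iota/\sigma$ for all $\sigma\in\{1,\frac12,\dots,2^{-K}\}$. Take the largest such $\sigma$ not exceeding $\sqrt{\iota/\bar M}$. The consequences follow by completing squares. ∎

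**Lemma 3.** *Fix a guess $j$, a pair $(x,a)$, and an episode $s$. Let $v_\tau$ be either $1-r_\tau(x,a)$ or $g_{\tau,i}(x,a)$ for a fixed $i$. Except with probability $e^{-\iota}$, every $t\ge s$ with $P\in\mathcal P_{t-1,j}$ satisfies*
$$\sum_{\tau=s}^ty_{\tau,j}(x,a)v_\tau\le\sum_{\tau=s}^t\big(\mathbb E[v_\tau]+2\varepsilon_\tau z_{\tau,j}(x)\big)+\frac\iota\gamma.$$

*Proof.* Condition on the past of episode $\tau$, and suppose $P\in\mathcal P_{\tau-1,j}$. Write $p:=p_{\tau,j}\pi_{\tau,j}(a|x)$, $u:=u_{\tau,j}(x)$, and $\sigma:=\gamma/(pu+\gamma)\le1$.

By (1), $y_{\tau,j}(x,a)$ is nonzero with probability at most $p(u+\varepsilon_\tau)$, independently of $v_\tau$. The inequality $(1-\sigma)e^\sigma\le1$ gives $pu(e^\sigma-1)\le\gamma$. We also have $p(e^\sigma-1)\le2p\sigma\le2\gamma/(u+\gamma)$. Therefore
$$\mathbb E\,e^{\gamma y_{\tau,j}(x,a)v_\tau}\le1+p(u+\varepsilon_\tau)(e^\sigma-1)\mathbb E[v_\tau]\le\exp\big(\gamma\mathbb E[v_\tau]+2\gamma\varepsilon_\tau z_{\tau,j}(x)\big).$$
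Apply Ville's inequality to the resulting supermartingale, stopped when $P$ leaves the confidence set. ∎

### B.2 Events dictionary

Let $n_x$ be the size of the layer following $x$, and let $\Xi_{j,k}:=456L\iota+18C_P+2^{1-k}C_j$. With $N^+:=\max\{1,N_{j,k}(x,a)\}$ evaluated before episode $t$, define
$$\omega_{t,j,k}(x,a):=\min\Big\{1,16L\sqrt{\frac{\iota n_x}{N^+}}\Big\}+|X|\min\Big\{1,\frac{n_x\Xi_{j,k}}{N^+}\Big\}\le2|X|.$$
Define also
$$S_t:=\sum_{(x,a)\text{ visited}}\big(1-p_{t,j_t}\,\hat q_{t,j_t}(x,a)\,y_{t,j_t}(x,a)\big).$$
Each summand lies in $[0,1]$, because $\hat q_{t,j}\le u_{t,j}$. Finally, write $\mathbb I_{t,j,k}:=\mathbb I[j_t=j,\ k_{t,j}=k]$.

**Event $\mathcal E$.** All instances of Lemma 3 hold, and Lemma 2 holds for each of the following sequences, for all $j,k,x,a,x'$:

- (a) $\mathbb I_{t,j,k}\,\mathbb I[\text{transition }(x,a,x')\text{ occurs}]$;
- (b) $\mathbb I_{t,j,k}\,\varepsilon_t$;
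- (c) $\mathbb I_{t,j,k}\sum_{(x,a)\text{ visited}}\omega_{t,j,k}(x,a)/(2L|X|)$;
- (d) $S_t/L$;
- (e) $\gamma\,y_{t,j}^\top\theta_{t,j}/(2L)$.

In (a), we condition on everything up to the choice of action in the layer of $x$. In the other cases, we condition on the previous episodes. Terms involving inactive guesses are zero.

The failure probabilities add up to at most $(2mT|X||A|)^{10}e^{-\iota}\le\delta$. The rest of Appendices B and C works under $\mathcal E$.

### B.3 Confidence sets

**Lemma 4.** *If $C_j\ge C_P$, then $P\in\mathcal P_{t,j}$ for all $t$. Moreover, for every active guess $j$, whatever its value of $C_j$, and every level $k$,*
$$\mathrm{err}_{t,j}:=\sum_{x,a}\big[u_{t,j}(x,a)-q^{P,\pi_{t,j}}(x,a)\big]^+\le3\,\omega_{t,j,k}^\top q^{P,\pi_{t,j}}.$$

*Proof.* Fix $j,k,x,a,x'$ and drop these arguments. Guess $j$ has probability at most $2^{-k}$ at level $k$. So sequence (b) gives
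$$\Gamma:=\sum_\tau\mathbb I_{\tau,j,k}\varepsilon_\tau\le2^{1-k}C_P+32\iota.$$
For sequence (a), we have $|\bar M-NP|\le\Gamma$. Hence $NP\le(\sqrt M+4\sqrt\iota)^2+\Gamma$, which proves the first claim.

Conversely, any $P'$ satisfying (3) has
$$NP'\le\big(\sqrt{NP+\Gamma}+8\sqrt\iota\big)^2+2^{1-k}C_j+32\iota\le NP+16\sqrt{\iota NP}+392\iota+18C_P+2^{1-k}C_j.$$
Put $\tilde P:=P+\min\{P/L,\,16\sqrt{\iota P/N^+}\}$. Since $16\sqrt{\iota P/N^+}\le P/L+64L\iota/N^+$, every $P'\in\mathcal P_{t-1,j}$ satisfies
$$P'\le\tilde P+\Xi_{j,k}/N^+.$$
This also holds, trivially, when $N=0$.

Let $q:=q^{P,\pi_{t,j}}$. Let $\tilde q$ be given by the same forward recursion with $\tilde P$ in place of $P$. Then $q\le\tilde q\le(1+1/L)^Lq\le3q$. By Cauchy–Schwarz, each row of $\tilde P$ has mass at most $1+\min\{1/L,16\sqrt{\iota n_x/N^+}\}$. Summing the excess mass over the $L$ layers gives
$$\sum_x\big(\tilde q(x)-q(x)\big)\le\sum_{x,a}\tilde q(x,a)\min\big\{1,16L\sqrt{\iota n_x/N^+}\big\}.$$

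Now take $P'\in\mathcal P_{t-1,j}$, and let $q''$ be given by the forward recursion with the entrywise minimum of $P'$ and $\tilde P$. Then $q''\le\tilde q$ and $q''\le q^{P',\pi_{t,j}}$. On each layer, the mass missing from $q''$ is at most
$$\zeta:=\sum_{x,a}\tilde q(x,a)\min\{1,n_x\Xi_{j,k}/N^+\}.$$
Hence $q^{P',\pi_{t,j}}(x)\le\tilde q(x)+\zeta$. This bound does not depend on $P'$, so it also bounds $u_{t,j}(x)$. Sum over $x$ and use $\tilde q\le3q$. ∎

## C Omitted proofs for `NS-JPS`

Write $B':=B+|X|^3|A|C_P$. In this appendix, $\mathcal O$ hides only absolute constants. We first show that the fees cover the optimism of the estimators.

**Lemma 5.** *For all $t$,* $\ \sum_{\tau\le t}\big(2S_\tau-\sum_jp_{\tau,j}\phi_{\tau,j}\big)\le\mathcal O(\iota^5B')$.

*Proof.* Fix $\tau$ and $j$, drop the indices, and let $q:=q^{P,\pi_{\tau,j}}$. Define $v:=1-p\hat q/(pu+\gamma)\in[0,1]^d$ entrywise. Given $j_\tau=j$, the mean of $S_\tau$ is at most $L$. By (1), it is also at most
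$$L\varepsilon_\tau+v^\top q\le L\varepsilon_\tau+\sum_{x,a}[q-\hat q]^++\sum_{x,a}\Big(u-\hat q+\frac\gamma p\Big)\le L\varepsilon_\tau+2\,\mathrm{err}_{\tau,j}+\frac{\gamma d}p.$$
The last step uses $\hat q\le u$ and the fact that $q$ and $\hat q$ have equal mass. Sequence (d) and $J=\mathcal O(\iota^2)$ then give
$$\sum_{\tau\le t}2S_\tau\le\sum_{\tau\le t}\sum_jp_{\tau,j}\min\{2L,4\,\mathrm{err}_{\tau,j}\}+\mathcal O(\iota^2B').$$

Fix $j$ and $k$, and let $\mathcal T$ be the set of episodes up to $t$ in which $j$ is at level $k$. There are $\mathcal O(\iota^3)$ pairs $(j,k)$, so it suffices to show
$$\sum_{\tau\in\mathcal T}p_{\tau,j}\big(\min\{2L,4\,\mathrm{err}_{\tau,j}\}-\phi_{\tau,j}\big)\le\mathcal O(\iota^2B'). \tag{7}$$

If $k=K$, then $p_{\tau,j}\le1/T$ and the sum is at most $2L$. If $|\mathcal T|\le T_j$, every term is nonpositive. In the remaining case, $p_{\tau,j}>2^{-k-1}$ on $\mathcal T$ and all $T_j$ fees have been paid. Thus
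$$\sum_{\tau\in\mathcal T}p_{\tau,j}\phi_{\tau,j}\ge2^{-k}LT_j\ge48\,\iota|X|^3|A|\,2^{-k}C_j. \tag{8}$$

To bound the errors, we sum $\omega_{\tau,j,k}$ over the visits recorded in $N_{j,k}$. Over $N$ visits to one pair, the values $1/\sqrt{N^+}$ sum to at most $3\sqrt N$, and the values $1/N^+$ sum to at most $2+\ln T\le\iota$. Moreover,
$$\sum_{x,a}\sqrt{n_xN_{j,k}(x,a)}\le\sum_\ell\sqrt{|X_\ell||X_{\ell+1}||A|T}\le|X|\sqrt{|A|T}.$$
The total is therefore at most $\Omega:=48L|X|\sqrt{\iota|A|T}+\iota|X|^3|A|\,\Xi_{j,k}$. Lemma 4, inequality (1), and sequence (c) yield
$$\sum_{\tau\in\mathcal T}p_{\tau,j}\,\mathrm{err}_{\tau,j}\le6\Omega+192L|X|\iota+6L|X|C_P\le12\,\iota|X|^3|A|\,2^{-k}C_j+\mathcal O(\iota^2B').$$
Multiplying by $4$ and subtracting (8) proves (7). ∎

Next we bound the accumulated loss of the comparator. Since $\sum_a\theta_{t,j}(x,a)\le u_{t,j}(x)+\gamma$, we have
$$\sum_ab_{t,j}(x,a)\theta_{t,j}(x,a)\le8\qquad\text{for every }x. \tag{9}$$

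**Lemma 6.** *Fix $\pi$. Let $j$ be the guess with the smallest $C_j\ge C_P$ and the smallest $D'_j\ge w_gD_\alpha(\pi)$, and let $U:=q^{P,\pi}+[0,\xi]^d$. Then, for all $t$ and $c$, we have $U\subseteq\Theta_{t,j}$ and*
$$\sup_UZ_{t,j,c}\le w_r\sum_{\tau\le t}\big(L-\mathbb E[r_\tau]^\top q^\pi_\tau\big)+2D_j+\mathcal O(\iota^2B').$$

*Proof.* The inclusion follows from Lemma 4. Let $q^*:=q^{P,\pi}$. Moving from $q^*$ to a point of $U$ increases each loss by at most $2L\xi/\gamma\le2/T$. So it suffices to bound $Z_{t,j,c}(q^*)$.

Put $e_\tau:=\varepsilon_\tau\big(L+2\sum_xq^*(x)z_{\tau,j}(x)\big)$. Let $v_\tau$ be $\mathbf 1-r_\tau$ or $g_{\tau,i}$. By Lemma 3 and (1), every interval $I$ satisfies
$$\sum_{\tau\in I}(y_{\tau,j}\odot v_\tau)^\top q^*\le\sum_{\tau\in I}\big(\mathbb E[v_\tau]^\top q^\pi_\tau+e_\tau\big)+\frac{L\iota}\gamma. \tag{10}$$

Take a path of coordinates attaining $Z_{t,j,c}(q^*)$ in (2), and split $[t]$ into its maximal constant blocks. By (10), the sum of the constraint terms on a block $I$ is at most
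$$w_gD_\alpha(\pi)+\frac{L\iota}\gamma+\sum_{\tau\in I}e_\tau\le D_j+\sum_{\tau\in I}e_\tau.$$
The switching costs cancel all but one of the terms $D_j$. Applying (10) once more, to the reward terms on $[t]$, gives
$$Z_{t,j,c}(q^*)\le w_r\sum_{\tau\le t}\big(L-\mathbb E[r_\tau]^\top q^\pi_\tau\big)+2D_j+\sum_{\tau\le t}\big(2e_\tau-b_{\tau,j}^\top q^*\big)+\sum_{\tau\le t}\big(2b_{\tau,j}^\top\theta_{\tau,j}+\phi_{\tau,j}\big).$$

Suppose that $z_{\cdot,j}(x)$ takes a given value in $N$ episodes up to $t$. The values $\varepsilon_\tau$ in those episodes sum to at most $\min\{N,C_j\}$, which is the number of them that carry a bonus. Hence $\sum_{\tau\le t}(2e_\tau-b_{\tau,j}^\top q^*)\le2LC_P$.

Each $z_{\cdot,j}(x)$ takes $\mathcal O(\iota)$ values, so (9) gives $\sum_\tau b_{\tau,j}^\top\theta_{\tau,j}=\mathcal O(\iota|X|C_j)$. The fees total at most $2L(K+1)T_j$. Since $C_j\le2\max\{1,C_P\}$, both amounts are $\mathcal O(\iota^2B')$. ∎

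**Proof of Theorem 1.** Let $c:=(i,s)$ if $s\le t$, and $c:=0$ if $s=t+1$.

*The learner's loss.* We have $\theta_{\tau,j}\ge\hat q_{\tau,j}$, and the entries of $w_r(\mathbf 1-r_\tau)+w_gg_{\tau,i}$ lie in $[0,2]$. The definitions of $Y_t$ and $S_\tau$ therefore give
$$w_r\sum_{\tau\le t}(L-\tilde r_\tau)+w_g\sum_{\tau=s}^t(\tilde g_{\tau,i}-\alpha_i)\le Y_{t,c}-\sum_{\tau\le t}\sum_jp_{\tau,j}b_{\tau,j}^\top\theta_{\tau,j}+\sum_{\tau\le t}\Big(2S_\tau-\sum_jp_{\tau,j}\phi_{\tau,j}\Big). \tag{11}$$

*The second-order term.* We apply Lemma 1 with
$$h^-_{\tau,j}(\theta):=b_{\tau,j}^\top\theta+L,\qquad h_{\tau,j}(\theta):=2y_{\tau,j}^\top\theta+b_{\tau,j}^\top(\theta+2\theta_{\tau,j})+3L.$$
Its hypotheses hold by (9) and $\eta_j\le1/(2000|X|)$. Dropping indices and evaluating at $\theta=\theta_{\tau,j}$, the same two facts give
$$8\eta h^2\le96\eta(y^\top\theta)^2+216\eta(b^\top\theta)^2+216\eta L^2\le96\eta(y^\top\theta)^2+b^\top\theta+216\eta L^2.$$

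Entrywise, $p\theta\le pu+\gamma$. Hence $p\,y^\top\theta\le L$, and the conditional mean of $y^\top\theta$ is at most $L$. By sequence (e), each guess satisfies
$$\sum_\tau p\,(y^\top\theta)^2\le L\big(2LT+64L\iota/\gamma\big).$$
Since $\eta_j\le\sqrt d/(L\sqrt T)$, we obtain
$$8\sum_{\tau\le t}\sum_j\eta_jp_{\tau,j}h_{\tau,j}(\theta_{\tau,j})^2\le\sum_{\tau\le t}\sum_jp_{\tau,j}b_{\tau,j}^\top\theta_{\tau,j}+\mathcal O(\iota^3B). \tag{12}$$

*The regularization terms.* Take $j$ and $U$ from Lemma 6. Then $\ln(1/\mu(U))=d\ln(2/\xi)=\mathcal O(d\iota)$, while $\kappa$ and $\ln(1/\nu_j)$ are $\mathcal O(\iota)$. Both $d/\eta_j$ and $\beta_j$ are
$$\mathcal O\big(\sqrt d\,(L\sqrt T+D_j)+|X|d\big)=\mathcal O\big(\iota B+w_g\sqrt d\,D_\alpha(\pi)\big).$$

Insert these estimates, Lemma 6, and (12) into Lemma 1. Then substitute the result and Lemma 5 into (11). The bonus sums cancel, and rearranging proves the theorem. The event $\mathcal E$ does not depend on $t,\pi,i,s$, so the bound holds for all of them at once. ∎

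## D Omitted proofs for known and unknown non-stationarity

By the Azuma–Hoeffding inequality and a union bound, the following holds with probability at least $1-\delta/2$. On every interval, the sums of $\tilde r_t$ and of $\tilde g_{t,i}$ are within $\tilde{\mathcal O}(L\sqrt T)$ of the sums of $\mathbb E[r_t]^\top q_t^{\pi_t}$ and of $\mathbb E[g_{t,i}]^\top q_t^{\pi_t}$. It therefore suffices to bound the realized regret and violation that appear in Theorem 1. For either algorithm, that theorem holds for all runs with probability at least $1-\delta/2$.

**Proof of Theorem 2.** Fix $\pi$ with $D(\pi)\le\bar D$. Let $\tilde R_k$ be the realized regret in phase $k$. Let $\tilde V_k\ge0$ be the largest realized violation on a possibly empty suffix of that phase. Since $\Lambda_kH\ge H_0$, Theorem 1 gives
$$\tilde R_k+\Lambda_k\tilde V_k\le\max\{1,\Lambda_k\}H_0+\Lambda_k(H-H_0)\le2\Lambda_kH.$$

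Every phase thus has $\tilde R_k\le2^{k+1}H_0$. A phase ended by the stopping rule has $\tilde V_k\ge6H$, and so $\tilde R_k\le-2^{k+2}H_0$. The total realized regret is therefore at most $2H_0$ if there is one phase, and at most $0$ otherwise.

Since $\tilde R_k\ge-LT$ and $H_0\ge L$, phase $k$ can be ended by the rule only if $2^{k+2}\le T$. So there are at most $\log_2T$ phases. Within a phase, the realized violation on any interval is at most $6H+L$. On an arbitrary interval, it is at most $(6H+L)\log_2T$. ∎

**Proof of Theorem 3.** Let $t$ be the last episode of the first run, and let $\tilde V:=\max_i\big[\sum_{\tau\le t}(\tilde g_{\tau,i}-\alpha_i)\big]^+$. Whether or not the stopping rule was triggered,
$$\rho(T-t)\le\tilde V\le\rho(T-t)+2L.$$

By Theorem 1 and the lower bound on $\tilde V$, the realized regret of the first run against $\pi$ is at most
$$\frac L\rho\,c_0\iota^5\big(B'+\sqrt{|X||A|}\,D(\pi)\big)-L(T-t).$$
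The remaining episodes add at most $L(T-t)$, which proves the regret bound.

For the second run, apply Theorem 1 to a policy attaining $D_\rho$. For every $i$,
$$\sum_{\tau>t}(\tilde g_{\tau,i}-\alpha_i)\le-\rho(T-t)+c_0\iota^5\big(B'+\sqrt{|X||A|}\,D_\rho\big).$$
Adding the upper bound on $\tilde V$ proves the violation bound. ∎

## E Omitted proofs of the lower bounds

**Proof of Theorem 4.** The initial state has no reward or cost, and it leads to a uniformly random one of $|X|-2$ middle states. In each middle state, form $\lfloor(|A|-1)/2\rfloor$ pairs of actions labeled $(+,-)$. Number all the pairs $1,\dots,N$. Unpaired actions always cost $0$, and $\alpha=1/2$, so $D_{1/2}=0$.

*Costs.* Split the first $2N^2D$ episodes into $N$ blocks of length $2ND$. In block $k$, the actions of pair $k$ cost $(1,0)$ during the first half and $(0,1)$ during the second half. In all other cases, paired actions cost $1/2$.

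*Rewards.* Draw independent uniform signs $\sigma_1,\dots,\sigma_N$, and let $M:=\lceil2\sqrt N\rceil\le3\sqrt N$. Define prices by $v_0:=1/2$ and $v_k:=v_{k-1}-\sigma_k/(2M)$, frozen upon reaching $0$ or $1$. The price is $v_{k-1}$ in the first half of block $k$, $v_k$ in its second half, and $v_N$ after the last block. Each reward equals the current price times the corresponding cost.

Call the *excess* of a policy in an episode its expected cost minus $1/2$. Call its *gain* the sum over episodes of price times excess. The regret is the comparator's gain minus the learner's gain.

*Comparator.* Let $\pi$ choose uniformly among the pairs of the current state and play action $\sigma_k$ of pair $k$. Its excess sums to $\sigma_kD/2$ over the first half of block $k$ and to $-\sigma_kD/2$ over the second half. So $\pi$ is feasible on average and $D(\pi)\le D$.

This policy gains $D/(4M)$ in each block in which the price moves. By Kolmogorov's inequality, the price freezes with probability at most $N/M^2\le1/4$. The expected gain is therefore at least $3ND/(16M)\ge D\sqrt N/16$.

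*Learner.* Signs that have not yet affected the price are independent of the past and of the learner's current excess. The price is a martingale in $[0,1]$. So the learner's expected gain equals $\mathbb E[v_NV_T]\le\mathbb E[\max\{V_T,0\}]$.

The claimed inequality thus holds on average over the signs, and hence for some choice of them. ∎

**Proof of Theorem 5.** Let $\alpha=1/2$ and $\epsilon:=2D/T$. A *safe* action has reward $0$ and cost $1/2-\rho$. A *risky* action has reward $1/2$ in the first $T/2$ episodes and reward $1$ afterwards. Its cost is $1/2+\epsilon$, except in the second half of the second instance, where it is $1/2-\epsilon$.

Let $n_1$ be the expected number of safe plays in the first half, which is the same in both instances. Let $n_2$ be the expected number of safe plays in the second half of the first instance. Put $n^*:=2D/(\rho+\epsilon)$.

In the first instance, $\mathbb E[V_T]=2D-(\rho+\epsilon)(n_1+n_2)\le D/4$, so $n_1+n_2\ge\frac78n^*$. The policy that plays safe with probability $\epsilon/(\rho+\epsilon)$ has burstiness $0$. The expected regret against it is $\frac12n_1+n_2-\frac34n^*$.

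In the second instance, always playing risky is feasible on average and has burstiness $D$. The expected regret against it is at least $\frac12n_1$.

The two regrets sum to at least $n^*/8$, so one of them is at least $n^*/16$. ∎

**Proof of Proposition 1.** Let $h:=\lceil\log_22C\rceil$ and $L:=h+1$. Layers $1,\dots,h$ each have states $\{0,1\}$. Draw a secret action sequence $a^*\in\{0,1\}^h$ uniformly.

In each of the first $C$ episodes, mark an independent uniform state in each of these layers, and also mark $x_0$. From the marked state of layer $\ell-1$, action $a^*_\ell$ leads to the marked state of layer $\ell$. Every other state-action pair leads to the unmarked state. The only reward is $1$, at the marked state of layer $h$.

In later episodes, transitions are uniform and rewards are zero. Thus $C_P\le C$, and every $P_t$ has the uniform transition function as its mean.

Playing $a^*$ earns $C$. The states seen by the learner are independent uniform bits, whatever it plays. Until it first plays the whole sequence $a^*$, its observations therefore coincide with those of a process independent of $a^*$. It plays $a^*$ within the first $C$ episodes with probability at most $C2^{-h}\le1/2$. Its expected reward is thus at most $C/2$. ∎
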